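\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Nind}{N^{\mathrm{ind}}}

\begin{document}

\title{How Far Back Must a Redaction Mechanism Look?\\ Locality--Privacy--Utility Tradeoffs for Markov Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local redaction mechanism hides the initial state of a Markov chain by deciding, from each later sample alone, whether to erase that sample. We determine how much is gained when each decision may also use the $r$ preceding samples and secret coins attached to the last $r$ transitions.
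Consider a stationary binary chain with positive transition probabilities, second eigenvalue of modulus $\lambda>0$, and correlation time $T=1/\log(1/\lambda)$. With $n$ samples and leakage $\epsilon\le1$, the least expected number of redactions is $\min\{\lambda^r n,\,c_r\log(1/\epsilon)\}$, up to an additive term bounded in terms of the chain alone. Here $c_r=T$ for $r\le T$ and $c_r=er\lambda^r$ for $r>T$. Thus, for long sequences and small leakage, local mechanisms are optimal to first order exactly until the window exceeds the correlation time.
For ergodic chains with $\lambda>0$ on any finite alphabet, we find the exponential rate in $r$, both with shared and with independent coins. The two rates can differ.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{eleting} a record does not make it forgotten if the remaining records are correlated with it. Pufferfish and inferential privacy~\cite{kifer,ghosh} measure what can still be learned in this situation. One way to limit this leakage is to add noise calibrated to the correlation~\cite{song}. Another is to redact further records and leave the rest intact~\cite{maskit,genotypes}. We study the second approach for a Markov chain $X_0,X_1,\dots,X_n$ whose initial state is to be forgotten.

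Two extremes are understood. Sequential mechanisms, whose decisions may depend on the whole past, achieve zero leakage with a bounded expected number of redactions, and their optimum is known~\cite{genotypes,sst}. Local redaction mechanisms (LRMs) treat each sample separately and can therefore run in parallel. Ma{\ss}ny, Bitar, Ye, and El Rouayheb studied LRMs in~\cite{threeregion}. In~\cite{source}, they characterized the optimal LRM for binary chains through a Markov decision process (MDP). For a fixed binary chain, LRMs need order $\min\{n,\log(1/\epsilon)\}$ redactions at leakage $\epsilon$, and they release nothing at zero leakage.

Parallel processing does not require that each decision see only one sample. It is equally possible when each decision sees a short window. This leads to our question: \emph{how far can the tradeoff of~\cite{source} be improved by looking back $r$ samples?} To our knowledge, no intermediate value of $r$ has been analyzed.

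\paragraph*{Contributions}
All our results concern stationary, time-homogeneous, ergodic chains with a nonzero second eigenvalue, and leakage $\epsilon\le1$.
For binary chains with positive transition probabilities, and with coins shared inside the window, we give the optimal number of redactions in closed form. The additive error is uniform in $r$, $n$, and $\epsilon$. For long sequences, the formula has a threshold at the correlation time. Below it, the window improves on the optimal LRM by only a bounded number of samples. Above it, the coefficient of $\log(1/\epsilon)$ falls exponentially in $r$.
For any finite alphabet, we determine the rate of this exponential decay. We also determine the rate for mechanisms that, like LRMs, use independent coins. It involves a second parameter of the chain, the weight of its least likely cycle.

Our binary converse adapts the idea in~\cite{source} of passing a local leakage along the chain. It also uses a windowed form of the single-sample bound in~\cite[Thm.~2]{genotypes}. Our mechanisms build on redaction up to a regeneration time~\cite{sst}, on the splitting of a transition kernel~\cite{nummelin,athreya}, and on drawing regenerations after the path has been observed~\cite{mykland}. Searching a stretch of the past for a regeneration is familiar from coupling from the past~\cite{propp}. All proofs are self-contained.

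\section{Problem Setting and Definitions}

\paragraph*{Notation}
For integers $a,b$, we write $[a,b]=\{a,\dots,b\}$ and $\X_{[a,b]}=(X_a,\dots,X_b)$. Logarithms are natural, and $\log(1/0)=\infty$. For a distribution $\xi$, the matrix whose rows all equal $\xi$ is $\mathbf{1}\xi$.

\paragraph*{Problem formulation}
Let $X_0,X_1,\dots$ be a stationary, irreducible, and aperiodic Markov chain on an alphabet $\cX$ of size $k$. Its transition matrix $P$ is public. Its stationary distribution is $\pi$, with smallest entry $\pi_{\min}$. A mechanism receives $\X=\X_{[1,n]}$ and outputs $\Y=\Y_{[1,n]}$ with $Y_t\in\{X_t,\star\}$, where $\star$ denotes a redaction. We use the criteria of~\cite{source}.

\begin{definition}[Privacy and cost]
A mechanism is \emph{$\epsilon$-private}, or has leakage at most $\epsilon$, if
\[
\Pr(\Y=\mathbf{y}\mid X_0=x)\le e^{\epsilon}\Pr(\Y=\mathbf{y}\mid X_0=x')\qquad\text{for all }\mathbf{y},x,x'.
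\]
Its \emph{cost} is $N=\sum_{t=1}^n\Pr(Y_t=\star)$. Its utility is $1-N/n$.
\end{definition}

Let $U_1,U_2,\dots$ be independent coins, uniform on the unit interval, independent of the data, and hidden from the observer. We think of $U_t$ as belonging to the transition from $X_{t-1}$ to $X_t$.

\begin{definition}[Look-back]
A mechanism has \emph{look-back} $r\ge1$ if
\[
Y_t=f_t\big(\X_{[t-r,t]},\U_{[t-r+1,t]}\big)
\]
for some functions $f_t$, where indices below $1$ are dropped. It has \emph{independent coins} if, in addition,
\begin{equation}\label{eq:product}
\Pr(\Y=\mathbf{y}\mid\X=\mathbf{x})=\prod_{t=1}^n\Pr\big(Y_t=y_t\mid \X_{[t-r,t]}=\mathbf{x}_{[t-r,t]}\big).
\end{equation}
A mechanism with look-back $0$ is an LRM, i.e., it satisfies \eqref{eq:product} with $r=0$.
\end{definition}

A mechanism satisfying \eqref{eq:product} can be run with one private coin per decision. We write $N_r(n,\epsilon)$ for the infimum of the cost over $\epsilon$-private mechanisms with look-back $r$, and $\Nind_r(n,\epsilon)$ for the infimum with independent coins. Then $N_r\le\Nind_r\le N_0$, and $N_r=\Nind_r$ for $r\le1$. For binary chains, $N_0$ is the quantity characterized in~\cite{source}.

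\paragraph*{Definitions}
Among the eigenvalues of $P$ other than $1$, let $\mu$ have the largest modulus. We assume $\mu\ne0$ and put
\[
\lambda=|\mu|,\qquad T=\frac1{\log(1/\lambda)},\qquad
c_r=\begin{cases}T&\text{if }r\le T,\\ e\,r\lambda^r&\text{if }r>T.\end{cases}
\]
We call $T$ the \emph{correlation time}. Note that $c_r\le T$. The weight of the \emph{least likely cycle} is
\[
\omega=\min\Big(\prod_{i=1}^{f}P(z_{i-1},z_i)\Big)^{1/f}.
\]
The minimum is over all simple cycles $z_0,z_1,\dots,z_f=z_0$, including self-loops, whose transitions have positive probability. The \emph{effective horizon} is $K=\min\{n,\log(1/\epsilon)\}$.

By a \emph{binary chain} we mean $\cX=\{0,1\}$ with $P(0,1)=\alpha$ and $P(1,0)=\beta$, where $0<\alpha,\beta<1$ and $\mu=1-\alpha-\beta\neq0$. We then write $v=\pi_0\pi_1$. Such a chain has the decomposition
\begin{equation}\label{eq:split}
P=\lambda S+(1-\lambda)\mathbf{1}\xi .
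\end{equation}
If $\mu>0$, then $S$ is the identity and $\xi=\pi$. If $\mu<0$, then $S$ swaps the two states and $\xi$ is proportional to $(1-\alpha,1-\beta)$.

\section{Main Results}

For binary chains, a family with two parameters is optimal up to an additive constant.

\begin{definition}
Let $\lambda\le\sigma\le1$ and $m\in\{1,2,\dots\}\cup\{\infty\}$. Call a time $t\ge2$ \emph{marked} if
\[
U_t<\frac{(1-\sigma)\,\xi(X_t)}{P(X_{t-1},X_t)} .
\]
The \emph{marking mechanism} $\mathsf{M}_{\sigma,m}$ releases $X_t$ if $t>m$ or if some time in $[t-r+1,t]$ is marked. Otherwise, it redacts $X_t$.
\end{definition}

\begin{theorem}\label{thm:binary}
For every binary chain and all $r\ge0$, $n\ge1$, and $0\le\epsilon\le1$,
\[
\Big|N_r(n,\epsilon)-\min\Big\{\lambda^rn,\;c_r\log\frac1\epsilon\Big\}\Big|\le\Delta,
\qquad\text{where }\Delta=2+T\Big(5+\log\frac1v\Big).
\]
A marking mechanism achieves the upper bound.
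\end{theorem}

At zero leakage, the optimal utility therefore tends to $1-\lambda^r$ as $n\to\infty$, so that even one preceding sample helps. At positive leakage and for long sequences, the second term is the smaller one. This gives a threshold.

\begin{corollary}\label{cor:threshold}
Fix a binary chain and $r\ge1$. Let $0<\epsilon\le1$ and $n\ge e\max\{r,T\}\log(1/\epsilon)$.
\begin{enumerate}
\item If $r\le T$, then $0\le N_0(n,\epsilon)-N_r(n,\epsilon)\le2\Delta$.
\item If $r>T$, then $N_r(n,\epsilon)/N_0(n,\epsilon)\to (r/T)\,e^{1-r/T}<1$ as $\epsilon\to0$.
\end{enumerate}
\end{corollary}

The numerical example in~\cite{source} has $\alpha=0.01$ and $\beta=0.8$, so $T\approx0.60$. For this chain, the limiting ratio is about $0.86$, $0.33$, $0.093$, and $0.024$ for $r=1,2,3,4$.

The next result covers all finite alphabets and shows what the shared coins contribute.

\begin{theorem}\label{thm:general}
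For every finite, stationary, irreducible, and aperiodic chain with $\lambda>0$, there is a constant $C=C(P)$ such that for all $r\ge2$, $n\ge1$, and $0\le\epsilon\le1$,
\begin{align}
C^{-1}\lambda^rK-C&\le N_r(n,\epsilon)\le C+e^{C\sqrt r\log r}\,\lambda^rK,\label{eq:shared}\\
C^{-1}\max\{\lambda,\omega\}^rK-C&\le \Nind_r(n,\epsilon)\le C+e^{C\sqrt r\log r}\max\{\lambda,\omega\}^rK.\label{eq:ind}
\end{align}
The lower bound in \eqref{eq:shared} holds even if $Y_t$ may depend on $\X_{[t-r,n]}$ and on all coins.
\end{theorem}

Since $\sqrt r\log r=o(r)$, this locates the look-back at which the cost becomes bounded, as it is for sequential mechanisms.

\begin{corollary}\label{cor:bounded}
Fix a chain as in Theorem~\ref{thm:general} and $0<\delta<1$. Let $\rho=\lambda$ for shared coins and $\rho=\max\{\lambda,\omega\}$ for independent coins. As $K\to\infty$, the optimal cost stays bounded if $r\ge(1+\delta)\log K/\log(1/\rho)$. It tends to infinity if $r\le(1-\delta)\log K/\log(1/\rho)$.
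\end{corollary}

\section{Optimal Sliding-Window Mechanisms}

The proofs address three questions.
\begin{itemize}
\item[(Q1)] \textbf{How often must a sample be redacted?}
\item[(Q2)] \textbf{When can the redactions stop?}
\item[(Q3)] \textbf{Do neighboring decisions need shared coins?}
\end{itemize}
Section~\ref{sec:general} gives tools for arbitrary alphabets. Section~\ref{sec:binary} proves Theorem~\ref{thm:binary}, and Section~\ref{sec:coins} proves Theorem~\ref{thm:general}.

\subsection{General Properties}\label{sec:general}

Both of our constructions cut the chain into blocks at fixed times $1=s_0<s_1<\cdots$. In their analysis, we let the chain continue past time $n$. Block $j$ receives a label $B_j$ from a finite set, computed from $\X_{[s_{j-1},s_j]}$ and $U_{s_j}$. The \emph{matrix of the label} $b$ has entries
\[
\Pr(B_j=b,\,X_{s_j}=z\mid X_{s_{j-1}}=x),\qquad x,z\in\cX .
\]

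\begin{lemma}\label{lem:regen}
Suppose that each block $j$ has one label, called failure, with matrix $F_j$, and that the matrix of every other label has identical rows. Let $J\in\{1,2,\dots\}\cup\{\infty\}$. Let $\tau$ be the minimum of $J$ and the index of the first block that does not fail. Suppose that $\Y$ is a function of the labels and of $(X_t)_{t\ge s_\tau}$.
\begin{enumerate}
\item If $J=\infty$ and $\tau<\infty$ almost surely, then the leakage is zero.
\item If $J<\infty$ and $F=F_1\cdots F_J$ has positive entries, then the leakage is at most $\log\max_{x,x',z}F(x,z)/F(x',z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=(\tau,B_\tau,X_{s_\tau})$. All labels before $\tau$ are failures. The later samples and labels depend on the past only through $(\tau,X_{s_\tau})$. Hence $X_0-X_1-V-\Y$ is a Markov chain.

Each $F_j$ has constant row sums, because the other matrices of block $j$ do. For a label $b$ other than failure, $\Pr(V=(j,b,z)\mid X_1=x)$ therefore does not depend on $x$. If $J<\infty$, the remaining values $(J,\text{failure},z)$ have conditional probability $F(x,z)$. A bound on all likelihood ratios is preserved by averaging over $X_1$ and by processing $V$.
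\end{proof}

In the other direction, privacy forces both frequent redactions and long runs of redactions.

\begin{lemma}\label{lem:spectral}
Consider an $\epsilon$-private mechanism with look-back $r$ and $\epsilon\le1$. Let $L\in[1,n]$ satisfy $\lambda^L\ge4\epsilon$. Then:
\begin{enumerate}
\item $\Pr(Y_t=\star)\ge\pi_{\min}\lambda^r/2$ for all $t\in[1,L]$. This holds even if $Y_t$ depends on $\X_{[t-r,n]}$ and on all coins.
\item $\max_x\Pr(Y_1=\dots=Y_L=\star\mid X_0=x)\ge\lambda^L/2$.
\end{enumerate}
\end{lemma}

The proof tests the output against an eigenvector of $P$; see Appendix~\ref{app:spectral}. The first part does not give the factor $r$ in $c_r$, or the threshold. For these we must follow the leakage along the chain.

\subsection{Local Leakage under a Sliding Window}\label{sec:binary}

Fix a binary chain and an $\epsilon$-private mechanism with look-back $r$, where $1\le r\le n$. Put $\Lambda=\lambda^r$. Neighboring windows overlap, so the recursion of~\cite{source} does not apply to $\Y$. We recover a Markov structure by keeping only every $r$-th output.

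For a residue $a\in[0,r-1]$, let $J=\lfloor(n-a)/r\rfloor$ and
\[
Z_j=X_{a+jr}\quad(0\le j\le J),\qquad W_j=Y_{a+jr},\quad p_j=\Pr(W_j=\star)\quad(1\le j\le J).
\]
The windows of $W_j$ and $W_{j+1}$ share the sample $Z_j$ and no coin. Therefore,
\begin{equation}\label{eq:ci}
(Z_{j-1},W_j)\text{ and }\W_{[j+1,J]}\text{ are independent given }Z_j .
\end{equation}
The \emph{shift of $Z_j$} under an event $E$ is $\Pr(Z_j=1\mid E)-\pi_1$. We set it to zero if $\Pr(E)=0$. Let $I_j$ be the smallest interval containing the shifts of $Z_j$ under all outcomes of $\W_{[j+1,J]}$, and let $w_j$ be its length. Our \emph{local leakage} is the normalized length
\[
\ell_j=\frac{2w_j}{v\Lambda}.
\]

\begin{lemma}[Recurrence inequalities]\label{lem:rec}
We have $\ell_0\le\epsilon/(v\Lambda^2)$, and for $j\in[1,J]$,
\begin{align}
p_j&\ge\Lambda\big(1-(1-p_j)\ell_{j-1}\big),\label{eq:A}\\
p_j\,\ell_{j-1}&\ge\Lambda\big(1-(1-p_j)\ell_{j-1}\big)\,\ell_j.\label{eq:B}
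\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:rec}. While the local leakage is small, \eqref{eq:A} says that each step costs at least about $\Lambda$. By \eqref{eq:B}, a step of cost $p$ multiplies the local leakage by at most about $p/\Lambda$. The lowest price per unit of growth of $\log\ell_j$ is thus
\begin{equation}\label{eq:gamma}
\gamma=\min_{\Lambda<p\le1}\frac{p}{\log(p/\Lambda)}
=\begin{cases}1/\log(1/\Lambda)&\text{if }\Lambda\ge1/e,\\ e\Lambda&\text{if }\Lambda<1/e.\end{cases}
\end{equation}
Note that $r\gamma=c_r$ and $\gamma\ge e\Lambda$. The next lemma, proved in Appendix~\ref{app:sum}, makes this reasoning precise.

\begin{lemma}\label{lem:sum}
Let $0\le p_j\le1$ and $\ell_j\ge0$ satisfy \eqref{eq:A} and \eqref{eq:B} for $j\in[1,J]$. If $\ell_0\le e^{-H}$, where $H\in\mathbb{R}\cup\{\infty\}$, then
\[
\sum_{j=1}^Jp_j\ge\min\{\Lambda J,\gamma H\}-2\gamma .
\]
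\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
\emph{Lower bound for $r\ge1$.} If $n<r$, then $\lambda^rn\le r\lambda^r\le T/e$ and the bound is trivial. Otherwise, apply Lemmas~\ref{lem:rec} and~\ref{lem:sum} to each residue $a$, with
\[
H=\log(1/\epsilon)-\log(1/v)-2r/T,\qquad J\ge n/r-2 .
\]
Different residues involve different outputs. The cost is therefore at least
\[
\min\{\lambda^r(n-2r),\,c_rH\}-2c_r .
\]
We have $c_r\le T$ and $2r\lambda^r\le T$. Also $2rc_r/T\le3T$, since $u^2e^{1-u}\le4/e$ for $u=r/T$. Hence the cost is at least $\min\{\lambda^rn,c_r\log(1/\epsilon)\}-T(5+\log(1/v))$.

\emph{Lower bound for $r=0$.} This is the pointwise-influence argument of~\cite{threeregion,source}. If an LRM releases $X_t=z$ with positive probability, then $\Pr(Y_t=z\mid X_0=x)$ is proportional to $P^t(x,z)$. The two values of $P^t(x,z)$ are at most $1$ and differ by $\lambda^t$. So $\epsilon\ge-\log(1-\lambda^t)\ge\lambda^t$. All samples with $t<T\log(1/\epsilon)$ are thus always redacted, and $N_0\ge\min\{n,T\log(1/\epsilon)\}-1$.

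\emph{Upper bound.} Put $\kappa=\lambda/\sigma$ and $Q=\kappa S+(1-\kappa)\mathbf{1}\xi$. By \eqref{eq:split},
\[
P=\sigma Q+(1-\sigma)\mathbf{1}\xi .
\]
Take $s_j=j+1$, and let block $j$ fail if time $j+1$ is unmarked. The failure matrix is $\sigma Q$, and the other label has matrix $(1-\sigma)\mathbf{1}\xi$. So Lemma~\ref{lem:regen} applies to $\mathsf{M}_{\sigma,m}$ with $J=m$. Both matrices have constant row sums, so the times $t\ge2$ are unmarked independently with probability $\sigma$. The cost is
\begin{equation}\label{eq:markcost}
\sum_{t=1}^{\min\{m,n\}}\sigma^{\min\{t-1,r\}}\le\sigma^r\min\{m,n\}+\sum_{t=1}^r(\sigma^{t-1}-\sigma^r).
\end{equation}

First choose $\sigma=\lambda$ and $m=\infty$. The leakage is zero. Since $1/(1-e^{-u})\le1+1/u$ for $u>0$, the cost is at most $\lambda^rn+1+T$.

Next, for $\epsilon>0$, choose $\sigma=1$ if $r\le T$, and $\sigma=\lambda e^{1/r}$ otherwise. In both cases $\sigma^r/\log(1/\kappa)=c_r$. Let
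\[
m=\Big\lceil\frac{\log(2/(v\epsilon))}{\log(1/\kappa)}\Big\rceil,\qquad\text{so that }\kappa^m\le v\epsilon/2 .
\]
Both entries of the stationary distribution $\pi'$ of $Q$ are at least $v$. Indeed, $\pi'=\pi$ if $\mu>0$. If $\mu<0$, then $\pi'_1-\frac12=\frac{1-\kappa}{1+\kappa}(\xi_1-\frac12)$. The same formula with $\lambda$ in place of $\kappa$ gives $\pi$, and $\lambda\le\kappa$, so $\pi'$ is at least as balanced as $\pi$.

The two entries in column $z$ of $Q^m$ differ by $\kappa^m$, and $\pi'(z)$ lies between them. Their ratio is thus at most $1+\kappa^m/(v-\kappa^m)\le1+\epsilon$. By Lemma~\ref{lem:regen}, the mechanism is $\epsilon$-private.

The last sum in \eqref{eq:markcost} vanishes if $r\le T$, and it is at most $2T$ if $r\le2T$. If $r>2T$, then $\sigma\le e^{-1/(2T)}$, and the sum is at most $1+2T$. The cost is therefore at most $c_r\log(2/(v\epsilon))+2+2T\le c_r\log(1/\epsilon)+\Delta$.
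\end{proof}

\subsection{Larger Alphabets and Independent Coins}\label{sec:coins}

In a marking mechanism, one coin can change up to $r$ outputs. To obtain independent coins, we replace the mark by a label that says at which time the release begins. The data will determine this time up to two adjacent values. The remaining randomness then affects only one output.

Let $\Pi=\mathbf{1}\pi$ and $D_m=\max_{x,z}|P^m(x,z)/\pi(z)-1|$. By the Jordan form of $P$, we have $0<D_m=O(m^k\lambda^m)$. All implied constants below depend only on $P$.

\begin{lemma}[Labels]\label{lem:labels}
Let $\rho=\lambda$ or $\rho=\max\{\lambda,\omega\}$. There are constants $A$ and $m_0\ge2$ such that the following holds for all $m\ge m_0$, with $h=m^2$. There is a number $\zeta$ with
\[
2D_m\le\zeta\le m^A\rho^m,\qquad h\zeta\le\tfrac12,
\]
and a randomized labeling of the paths with $m$ transitions by labels $b\in[0,h]$, whose matrices are
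\begin{equation}\label{eq:labels}
M_0=(1-h\zeta)\Pi,\qquad M_b=\zeta\Pi\quad(0<b<h),\qquad M_h=\zeta\Pi+P^m-\Pi .
\end{equation}
If $\rho=\max\{\lambda,\omega\}$, the labeling can be chosen so that the label of each path is confined to two consecutive values.
\end{lemma}

The proof, in Appendix~\ref{app:labels}, assigns the nonzero labels to paths that spend a long time on the least likely cycle.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Lower bounds.} Let $L$ be the largest integer in $[1,n]$ with $\lambda^L\ge4\epsilon$. If there is none, then $K=O(1)$ and the bounds are trivial. Otherwise,
\[
L\ge\min\{n,\,T\log(1/(4\epsilon))-1\}\ge\min\{1,T\}K-O(1).
\]
The first part of Lemma~\ref{lem:spectral} gives the lower bound in \eqref{eq:shared}, including its extension. This bound also applies to $\Nind_r$.

Now assume \eqref{eq:product}. By the second part of Lemma~\ref{lem:spectral}, some path $x_1,\dots,x_L$ of positive probability satisfies
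\[
\prod_{t=1}^Lq_t\ge\frac{\lambda^L}{2},\qquad\text{where }q_t=\Pr\big(Y_t=\star\mid\X_{[t-r,t]}=\mathbf{x}_{[t-r,t]}\big).
\]
The inequality of arithmetic and geometric means gives $\sum_tq_t\ge\lambda L/2$. Each window of this path decomposes into simple cycles of total length at most $r$ and a path with fewer than $k$ transitions. Its probability is thus at least $\pi_{\min}p_{\min}^k\omega^r$, where $p_{\min}$ is the least positive entry of $P$. The cost is at least $\pi_{\min}p_{\min}^k\omega^r\lambda L/2$. This completes the lower bound in \eqref{eq:ind}.

\emph{The mechanism.} Let $\rho=\lambda$ for \eqref{eq:shared} and $\rho=\max\{\lambda,\omega\}$ for \eqref{eq:ind}. Redacting all samples before the first time $t$ with $D_t\le\epsilon/4$ is an $\epsilon$-private LRM of cost $O(1+K)$. After enlarging $C$, this covers any bounded range of $r\ge2$. We may therefore assume that $m=\lfloor\sqrt r\rfloor-1$ is at least $m_0$. Note that $r-4\sqrt r\le m^2\le r-m$.

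Let $m_j=\min\{m_0+j-1,m\}$, $h_j=m_j^2$, and $s_j=s_{j-1}+m_j$. Label block $j$ by Lemma~\ref{lem:labels}, and call its parameter $\zeta_j$. We say that block $j$ \emph{clears} the times in
\[
[s_j+B_j,\;s_j+h_j-1].
\]
This set is empty if $B_j=h_j$, which is the failure label. Let $J=\lceil\log_2(4/\epsilon)\rceil$, with $J=s_J=\infty$ if $\epsilon=0$. The mechanism releases $X_t$ exactly when $t\ge s_J$ or some block clears $t$. It has look-back $r$, because $m_j+h_j\le r$.

\emph{Independent coins.} Let $\rho=\max\{\lambda,\omega\}$ and condition on the data. The labels are then independent, and each $B_j$ lies in a set $\{b_j,b_j+1\}$. The choice between these two values can affect only the output at time $s_j+b_j$. The outputs are thus functions of disjoint sets of independent labels. The conditional law of $Y_t$ depends only on $\X_{[t-r,t]}$, so \eqref{eq:product} holds.

\emph{Privacy.} Nothing is released before $s_\tau$, so Lemma~\ref{lem:regen} applies. Each block fails with conditional probability $\zeta_j\le1/2$, so the leakage is zero if $J=\infty$. For finite $J$, we use $\Pi(P^i-\Pi)=(P^i-\Pi)\Pi=0$ to get
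\[
F=\Big(\prod_{j=1}^J\zeta_j\Big)\Pi+\prod_{j=1}^J(P^{m_j}-\Pi).
\]
Entrywise, $|P^{m_j}-\Pi|\le D_{m_j}\Pi\le\zeta_j\Pi/2$. Each entry of the second term is therefore at most $2^{-J}$ times the corresponding entry of the first in absolute value. The leakage is at most
\[
\log\frac{1+2^{-J}}{1-2^{-J}}\le4\cdot2^{-J}\le\epsilon .
\]

\emph{Cost.} The matrices in \eqref{eq:labels} have constant row sums. Hence the labels are also independent unconditionally, and
\[
\Pr(B_j\ne0)=h_j\zeta_j\le\min\{\tfrac12,\,m_j^{A+2}\rho^{m_j}\}.
\]
There are $m_0$ times before $s_1$. If $B_j=0$, then block $j$ clears all of $[s_j,s_{j+1}-1]$, since $m_{j+1}\le h_j$. The intervals of this form with $m_j<m$ thus cost at most $\sum_i(i+1)i^{A+2}\rho^i=O(1)$.

For blocks of length $m$, write $\eta=\Pr(B_j\neq0)$. Let $j$ be the $i$-th such block. The interval $[s_j,s_{j+1}-1]$ is cleared whenever one of the last $\min\{i,m\}$ labels up to $B_j$ is zero. Each of its times is therefore redacted with probability at most $\eta^i+\eta^m$. The terms $\eta^i$ sum to at most $2m\eta=O(1)$ over all times. The number of times that can be redacted is at most $\min\{n,mJ\}\le3m+2mK$. Since $m\eta^m\le1$, the total cost is at most
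\[
O(1)+2m\eta^mK\le O(1)+2m\cdot m^{(A+2)m}\rho^{\,r-4\sqrt r}K\le O(1)+e^{O(\sqrt r\log r)}\rho^rK. \qedhere
\]
\end{proof}

\section{Discussion and Conclusion}

We return to the three questions.

(Q1) \textbf{How often to redact:}
For a binary chain, a sample must be redacted with probability at least about $\lambda^r$ for as long as the local leakage is small. This rate suffices for zero leakage, but it must then be paid until the end of the sequence.

(Q2) \textbf{When to stop:}
To stop earlier, a mechanism must first build up local leakage by redacting more than necessary. By \eqref{eq:gamma}, the most economical redaction probability for a binary chain is $\min\{1,e\lambda^r\}$. For $r\le T$ it equals $1$, which an LRM can already achieve. For $r>T$, the marking mechanism redacts with probability about $e\lambda^r$ for about $r\log(1/\epsilon)$ steps. Its redactions are spread over a longer stretch than those of an LRM, but there are fewer of them when $\epsilon$ is small.

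(Q3) \textbf{Whether to share coins:}
Shared coins improve the exponential rate if and only if $\lambda<\omega$. If $P$ has positive entries, then following the least likely transition from each state shows that $\omega\le1/k$. Independent coins then achieve the optimal rate whenever $\lambda\ge1/k$. For the symmetric binary chain with flip probability $\alpha<1/2$, we have $\lambda=1-2\alpha$ and $\omega=\alpha$. The two rates differ exactly when $\alpha>1/3$.

For a fixed chain, Corollary~\ref{cor:bounded} shows that parallel processing with independent coins achieves bounded cost with a look-back of order $\log\log(1/\epsilon)$. At zero leakage, a look-back of order $\log n$ suffices. Neither order can be reduced in general.

Theorem~\ref{thm:binary} is informative when its main term exceeds $\Delta$. It does not resolve the additive term, which the MDP of~\cite{source} determines for $r=0$. Also open are the exact coefficient of $\log(1/\epsilon)$ with independent coins for $r>\max\{1,T\}$, and the exponential rate with independent coins when $\lambda<\omega$ and the window also looks ahead.

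\section*{Statement of AI Use}
The results and the text of this manuscript were produced by Claude (Anthropic).

\appendices

\section{Proof of Lemma~\ref{lem:spectral}}\label{app:spectral}

Let $\varphi$ be a possibly complex row vector with $\varphi P=\mu\varphi$ and $\sum_x|\varphi(x)|=1$. Since $\mu\ne1$, its entries sum to zero. For an event $E$, put
\[
\varphi[E]=\sum_x\varphi(x)\Pr(E\mid X_0=x).
\]
If $E$ is determined by $\Y$, then privacy gives $|\Pr(E\mid X_0=x)-\Pr(E)|\le(e^\epsilon-1)\Pr(E)$. As $\epsilon\le1$, it follows that
\begin{equation}\label{eq:test}
|\varphi[E]|\le2\epsilon\Pr(E).
\end{equation}

For the first part, let $s=\max\{t-r,0\}$. The pair $(X_t,Y_t)$ is independent of $X_0$ given $X_s$. This remains true if $Y_t$ uses later samples and all coins. Splitting the event $\{X_t=z\}$ gives
\[
\mu^t\varphi(z)=\varphi[Y_t=z]+\mu^s\sum_x\varphi(x)\Pr(X_t=z,\,Y_t=\star\mid X_s=x).
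\]
Take absolute values, sum over $z$, and use \eqref{eq:test}. This yields
\[
\lambda^t\le2\epsilon+\lambda^s\max_x\Pr(Y_t=\star\mid X_s=x)\le2\epsilon+\lambda^s\Pr(Y_t=\star)/\pi_{\min}.
\]
The claim follows from $2\epsilon\le\lambda^t/2$ and $t-s\le r$.

For the second part, let $E_{u,y}$ be the event that the first release occurs at time $u$ and has value $y$. This event depends only on the samples and coins up to time $u$, and it implies $X_u=y$. By the Markov property,
\[
\mu^L\varphi(z)=\sum_{u=1}^L\sum_{y\in\cX}\varphi[E_{u,y}]\,P^{L-u}(y,z)+\varphi[Y_1=\dots=Y_L=\star,\,X_L=z].
\]
The events $E_{u,y}$ are disjoint. Summing absolute values over $z$ and using \eqref{eq:test} gives
\[
\lambda^L\le2\epsilon+\max_x\Pr(Y_1=\dots=Y_L=\star\mid X_0=x).
\]
Since $2\epsilon\le\lambda^L/2$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

The shift of $Z_j$ under any event determined by $\W_{[j+1,J]}$ is an average of shifts under single outcomes. It therefore lies in $I_j$. In particular, the sure event shows that $0\in I_j$. A stationary binary chain is reversible, so
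\begin{equation}\label{eq:reverse}
\mathbb{E}[X_s-\pi_1\mid X_t]=\mu^{t-s}(X_t-\pi_1)\qquad\text{for }s\le t.
\end{equation}

\emph{Initial value.} By privacy, an outcome of $\W_{[1,J]}$ changes the log-odds of $X_0$ by at most $\epsilon$. The logistic function is $\frac14$-Lipschitz, so the posterior probability of $X_0=1$ differs from $\pi_1$ by at most $\epsilon/4$. By the Markov chain $X_0-Z_0-\W_{[1,J]}$ and \eqref{eq:reverse}, this difference is $\mu^a$ times the shift of $Z_0$. Hence $w_0\le\epsilon/(2\lambda^a)\le\epsilon/(2\Lambda)$, which is the bound on $\ell_0$.

Now fix $j\ge1$, and abbreviate $p=p_j$ and $w=w_{j-1}$. For $z\in\{0,1\}$, let $\theta_z\in I_{j-1}$ be the shift of $Z_{j-1}$ under $\{W_j=z\}$, and let $g_z=\Pr(W_j=z\mid Z_j=z)$. Since $\pi_0g_0+\pi_1g_1=1-p$,
\begin{equation}\label{eq:g}
g=\max\{g_0,g_1\}\le(1-p)/v .
\end{equation}

\emph{Proof of \eqref{eq:A}.} By Bayes' rule,
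\[
\big|\Pr(W_j=z\mid Z_{j-1}=1)-\Pr(W_j=z\mid Z_{j-1}=0)\big|=\frac{\Pr(W_j=z)\,|\theta_z|}{v}\le\frac{(1-p)w}{v}.
\]
For each $x$, there is a $z$ with $P^r(x,z)-P^r(1-x,z)=\Lambda$. Moreover,
\begin{align*}
P^r(x,z)&\le\Pr(W_j=z\mid Z_{j-1}=x)+\Pr(W_j=\star\mid Z_{j-1}=x),\\
P^r(1-x,z)&\ge\Pr(W_j=z\mid Z_{j-1}=1-x).
\end{align*}
So $\Pr(W_j=\star\mid Z_{j-1}=x)\ge\Lambda-(1-p)w/v$ for both values of $x$. Averaging over $x$ and using $w/v\le\Lambda\ell_{j-1}$ gives \eqref{eq:A}.

\emph{Proof of \eqref{eq:B}.} Let $E$ be an outcome of $\W_{[j+1,J]}$ of positive probability, and let $s$ be the shift of $Z_j$ under $E$. By \eqref{eq:ci}, given $E$, the output $W_j$ equals $1$, $0$, and $\star$ with respective probabilities
\[
(\pi_1+s)g_1,\qquad(\pi_0-s)g_0,\qquad p-s(g_1-g_0).
\]
A released value determines $Z_j$. Hence, again by \eqref{eq:ci}, the shift of $Z_{j-1}$ under $E\cap\{W_j=z\}$ is $\theta_z$ whenever this event has positive probability. Let $\theta\in I_{j-1}$ be the shift of $Z_{j-1}$ under $E\cap\{W_j=\star\}$. By \eqref{eq:ci} and \eqref{eq:reverse}, the shift of $Z_{j-1}$ under $E$ is $\mu^rs$. The law of total probability gives
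\[
\mu^rs=(\pi_1+s)g_1\theta_1+(\pi_0-s)g_0\theta_0+\big(p-s(g_1-g_0)\big)\theta .
\]
Apply this identity to outcomes that attain the endpoints $s_-\le0\le s_+$ of $I_j$, and call the corresponding values $\theta_-$ and $\theta_+$. Subtracting the two identities yields
\[
\mu^rw_j=w_j(g_1\theta_1-g_0\theta_0)+p(\theta_+-\theta_-)-(g_1-g_0)(s_+\theta_+-s_-\theta_-).
\]
Both $g_1\theta_1$ and $g_0\theta_0$ lie in $gI_{j-1}$, because $0\in I_{j-1}$. The first term on the right is thus at most $gww_j$ in absolute value. The second is at most $pw$. The third is at most $gww_j$, since $|\theta_\pm|\le w$ and $|s_+|+|s_-|=w_j$. With \eqref{eq:g}, we obtain
\[
\Lambda w_j\le pw+2gww_j\le pw+\Lambda(1-p)\ell_{j-1}w_j .
\]
Multiplying by $2/(v\Lambda)$ and rearranging gives \eqref{eq:B}. \qed

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

The claim is trivial for $H\le2$. The case $H=\infty$ follows from the finite case by taking $H$ large. So let $2<H<\infty$ and put $J'=\min\{J,\lfloor\gamma H/\Lambda\rfloor\}$. Then
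\begin{equation}\label{eq:trunc}
\Lambda J'\ge\min\{\Lambda J,\gamma H\}-\Lambda,\qquad(1-\Lambda)J'\le eH .
\end{equation}
The second inequality uses $(1-\Lambda)\gamma\le e\Lambda$. This is clear for $\Lambda<1/e$. For $\Lambda\ge1/e$, it follows from $1-\Lambda\le\log(1/\Lambda)$.

Define a capped running maximum and its increments by
\[
u_j=\min\big\{\tfrac14,\;\max\{e^{-H},\ell_0,\dots,\ell_j\}\big\},\qquad d_j=\log(u_j/u_{j-1})\ge0 .
\]
Then $u_0=e^{-H}<1/4$. We claim that whenever $u_{j-1}<1/4$,
\begin{equation}\label{eq:step}
p_j\ge\Lambda e^{d_j}\big(1-(1-p_j)u_{j-1}\big).
\end{equation}
Indeed, $\ell_{j-1}\le u_{j-1}$ in this case. If $d_j=0$, then \eqref{eq:step} follows from \eqref{eq:A}. If $d_j>0$, then $u_j\le\ell_j$, and \eqref{eq:B} gives $p_ju_{j-1}\ge\Lambda(1-(1-p_j)u_{j-1})u_j$, as required.

\emph{Case 1: $u_{J'}=1/4$.} Consider any $j$ with $d_j>0$. By \eqref{eq:step}, the number $p_j/(1-(1-p_j)u_{j-1})$ lies between $\Lambda e^{d_j}$ and $1$. By \eqref{eq:gamma}, it is at least $\gamma d_j$. Using $u_{j-1}d_j\le u_j-u_{j-1}$, we get
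\[
p_j\ge\gamma(1-u_{j-1})d_j\ge\gamma\big(d_j-(u_j-u_{j-1})\big).
\]
This also holds when $d_j=0$. Summing over $j\le J'$ gives
\[
\sum_{j=1}^{J'}p_j\ge\gamma\big(H-\log4-\tfrac14\big)\ge\gamma H-2\gamma .
\]

\emph{Case 2: $u=u_{J'}<1/4$.} Now \eqref{eq:step} holds for every $j\le J'$. Since $e^{d_j}\ge1+d_j$ and $u_{j-1}\le u$, it gives $p_j\ge\Lambda-\Lambda u(1-p_j)+\frac34\Lambda d_j$. Equivalently,
\[
(1-\Lambda u)(p_j-\Lambda)\ge\Lambda\big(\tfrac34d_j-u(1-\Lambda)\big).
\]
Let $G=\sum_{j\le J'}d_j=H-\log(1/u)\ge0$. Summing and using \eqref{eq:trunc}, we obtain
\[
(1-\Lambda u)\sum_{j=1}^{J'}(p_j-\Lambda)\ge\Lambda\big(\tfrac34G-euH\big)
=\Lambda\Big(\big(\tfrac34-eu\big)G-eu\log\frac1u\Big)\ge-\Lambda .
\]
The last step uses $eu<3/4$ and $u\log(1/u)\le1/e$. Hence
\[
\sum_{j=1}^{J'}p_j\ge\Lambda J'-\tfrac43\Lambda\ge\min\{\Lambda J,\gamma H\}-\tfrac73\Lambda .
\]
Since $\gamma\ge e\Lambda$, the lemma follows. \qed

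\section{Proof of Lemma~\ref{lem:labels}}\label{app:labels}

If $2D_m\le\zeta$ and $h\zeta\le1/2$, then the matrices in \eqref{eq:labels} are positive and sum to $P^m$. Also, $M_h\le\frac32\zeta\Pi$ entrywise.

Suppose first that the restriction to two consecutive values is not required. Take $\zeta=2D_m$, $A=k+1$, and $m_0$ large. Give a path from $x$ to $z$ the label $b$ with probability $M_b(x,z)/P^m(x,z)$. This labeling has the matrices \eqref{eq:labels}.

Now let $\rho=\max\{\lambda,\omega\}$. Below, the probability of a path is conditional on its first state.

\emph{Parameters.} By ergodicity, there are $i_0\ge1$ and $c>0$ such that $P^i(x,z)\ge c$ for all $x,z$ and all $i\ge i_0$. Since $k\ge2$, every path with $i$ transitions has probability at most $(1-c)^{\lfloor i/i_0\rfloor}$. In particular, $\omega<1$. We can also choose $i_1\ge i_0$ with $i_1=O(\log m)$ such that every path with $i_1$ transitions has probability at most $m^{-4}$.

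Fix a cycle that attains $\omega$. Let $f$ be its length and $z_0$ one of its states. For a constant $A$ and large $m$, let $i_2\ge0$ be the largest multiple of $f$ with $\omega^{i_2}\ge m^A\rho^m$. Then
\[
m^A\rho^m\le\omega^{i_2}<\omega^{-f}m^A\rho^m .
\]
Since $\rho\ge\omega$, we have $m-i_2\ge A\log m/\log(1/\omega)$. Fix $A\ge k+4$ large enough that this is at least $i_0+i_1$ for all large $m$. Put $\zeta=\omega^{i_2}/m^3$. For large $m$,
\[
2D_m\le m^{A-3}\lambda^m\le\zeta\le m^A\rho^m\qquad\text{and}\qquad h\zeta\le\tfrac12 .
\]

\emph{Light paths.} Fix the endpoints $x$ and $z$. Call a path from $x$ to $z$ with $m$ transitions \emph{light} if it is at $z_0$ after $i_1$ transitions and follows the chosen cycle for the next $i_2$ transitions. For large $m$, each light path has probability at most
\begin{equation}\label{eq:small}
m^{-4}\omega^{i_2}=\zeta/m<\zeta\pi(z).
\end{equation}
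The total probability of the light paths is
\begin{equation}\label{eq:many}
P^{i_1}(x,z_0)\,\omega^{i_2}\,P^{m-i_1-i_2}(z_0,z)\ge c^2m^3\zeta\ge(h+1)\zeta\ge\sum_{b=1}^hM_b(x,z).
\end{equation}

\emph{Labeling.} We use a quantile coupling. Represent the paths from $x$ to $z$ as consecutive half-open segments whose lengths are their probabilities, with the light paths first. The segments fill a real interval of length $P^m(x,z)$. Cut the same interval into half-open cells of lengths
\[
M_h(x,z),\;M_{h-1}(x,z),\;\dots,\;M_0(x,z),
\]
in this order. To label a path, choose a uniform point of its segment and return the index of the cell containing that point. This labeling has the matrices \eqref{eq:labels}.

By \eqref{eq:many}, every path that is not light lies entirely in cell $0$. A segment that meets three cells must contain one of the cells $1,\dots,h-1$, each of which has length $\zeta\pi(z)$. By \eqref{eq:small}, no light path is that long. Every path therefore meets at most two cells, and these are adjacent. \qed

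\end{document}
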